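\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Nm}{\operatorname{Nm}}

\begin{document}

\title{The Very Strong Interference Threshold of the Real $K$-User Gaussian Interference Channel at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the real, fully connected $K$-user Gaussian interference channel has exactly the same capacity region as it would have without interference. For two users, the cross gains have to reach Carleial's threshold. For every $K\geq3$ and arbitrary gains, we determine the factor by which they have to exceed this threshold in the limit of high SNR. The factor is finite if and only if the alternating products of the cross gains around all cycles are algebraic numbers. It is then given by a finite convex program in the Galois conjugates and the prime factors of these products. The achievability result holds at finite SNR. The converse covers arbitrary codes and meets it as the SNRs grow, uniformly over channels whose cross gains are within a bounded factor of Carleial's threshold.
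\end{abstract}

\section{Introduction}
The first capacity result for the Gaussian interference channel (IC) is due to Carleial \cite{Carleial}. With two users and large enough cross gains, a receiver can remove the interference before it decodes its own message, and both users obtain their single-user capacities. This is the very strong interference regime. The larger strong interference regime was solved in \cite{Sato}.

With more than two users, even the extent of the very strong regime has remained open. Chaaban and Sezgin \cite{ChaabanSezgin} gave an outer bound for the 3-user IC, and proved it tight when each receiver has one strong interferer and one that can be decoded while both other signals are treated as noise. A $K$-user version appears in \cite{AbhinavRajan}. These results need the interferers at a receiver to have very different powers. If instead two interferers of similar power both satisfy Carleial's condition, the outer bound of \cite{ChaabanSezgin} reduces to the single-user bounds, but at high SNR the receiver cannot decode both of them. Whether the bound is still tight then depends on how well they can be aligned.

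Lattice codes give sufficient conditions. For the symmetric IC with unit direct gains, cross gain $a$ and power $P$, the condition $a^2\geq(1+P)^2/P$ suffices \cite{SridharanVSI}. Sufficient conditions for 3-user channels with a rational cyclic gain ratio were given in \cite{SridharanLayered}, and for many-to-one channels in \cite{ZhuGastpar}. The sum capacity of the symmetric IC was approximated in \cite{OrdentlichErezNazer}. It is also known that the degrees of freedom of the IC depend on the arithmetic of the gains \cite{EtkinOrdentlich,Motahari,StotzBolcskei}. These last results ignore terms of order $o(\log P)$, so they do not locate the threshold.

Here we find the threshold of every real, fully connected IC up to a factor $1+o(1)$ as the SNRs grow. Besides the physical channel, one has to count a conjugate channel for each other embedding of the field generated by the cycle ratios of the cross gains, and one for each prime that occurs in these ratios. Each of them raises the threshold by an explicit amount. If some cycle ratio is transcendental, no constant factor suffices. For instance, take the cyclic 3-user IC with unit direct gains and cross gains $a$ and $\lambda a$. The threshold for $a^2/P$ tends to $1$ if $\lambda=2$, to $3$ if $\lambda=\sqrt2$, to $100$ if $\lambda=1.1$, and to infinity if $\lambda=\pi$.

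The main work is the converse, since an arbitrary code has no algebraic structure and hence no Galois conjugate. We prove a sharp entropy inequality for linear combinations of codewords. Its closest relatives are Tao's discrete entropy power inequality \cite{Tao} and the bounds on $|A+\lambda A|$ for large finite sets $A\subset\R$ \cite{KonyaginLaba,KrachunPetrov,ConlonLim}. Those results bound a constant increase in entropy or log-cardinality, whereas we need the exact increase per channel use, for unbounded block length and $K$ different codebooks. We borrow the transport argument of \cite{PolyanskiyWu}, and the idea of applying sums and conditioning to an extremizer from \cite{GengNair,GGMT}. The coding scheme combines alignment along algebraic numbers \cite{Motahari} with the decoding of linear combinations \cite{KornerMarton,NazerGastpar}.

Section \ref{Model} fixes the notation. Section \ref{Main} presents the result, first for three users and then in general, and Section \ref{Conclusion} lists what remains open. The proofs are in the appendices.

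\section{System Model}
\label{Model}
Let $K\geq3$. Receiver $j$ observes
\[
Y_j=\sum_{i=1}^K h_{ij}X_i+Z_j ,
\]
where all gains $h_{ij}$ are real and nonzero, $Z_j\sim\mathcal N(0,1)$ is i.i.d.\ in time, and every transmitter has average power at most $P$. Codes and the capacity region $\mathcal C$ are defined as usual \cite{ElGamalKim}. Logarithms are natural. Put $P_i=h_{ii}^2P$, $P_{\min}=\min_iP_i$ and $C_i=\frac12\log(1+P_i)$. Following \cite{SridharanVSI}, we call the IC \emph{very strong} if
\[
\mathcal C=[0,C_1]\times\dots\times[0,C_K].
\]

After rescaling the inputs so that $X_i$ has power $P_i$, the channel becomes
\begin{equation}
\label{Normal}
Y_j=X_j+\sqrt{1+P_j}\sum_{i\neq j}g_{ij}X_i+Z_j,\qquad
g_{ij}=\frac{h_{ij}}{h_{ii}\sqrt{1+P_j}} .
\end{equation}
We use this form from now on. Carleial's condition for the link $(i,j)$ is $|g_{ij}|\geq1$.

The cross links $(i,j)$, $i\neq j$, are the edges of a connected bipartite graph on the transmitters and receivers. Fix a spanning tree of this graph. There is a unique factorization
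\begin{equation}
\label{Factor}
g_{ij}=a_i\gamma_{ij}b_j
\end{equation}
with $a_1=1$ and $\gamma_{ij}=1$ on the tree. Off the tree, $\gamma_{ij}$ is the alternating product of the cross gains around the cycle closed by $(i,j)$, and it is the same for $g$ as for $h$. We call the $\gamma_{ij}$ the \emph{cycle ratios}, and write $\F\subset\R$ for the field that they generate over $\Q$. For $K=3$ we have $\F=\Q(\gamma)$, where
\[
\gamma=\frac{h_{12}h_{23}h_{31}}{h_{21}h_{32}h_{13}} .
\]

If all cycle ratios are algebraic, then $\F$ is a number field. Its \emph{places} $v$ are of two kinds \cite{BombieriGubler}.
\begin{itemize}
\item An \emph{infinite} place is a real embedding $\sigma$ of $\F$, with weight $n_v=1$, or a pair of conjugate non-real embeddings $\sigma,\bar\sigma$, with weight $n_v=2$. We put $|\alpha|_v=|\sigma(\alpha)|$.
\item A \emph{finite} place is a prime ideal $\fp$ of the ring of integers $\OO$. We put $n_v=1$ and $|\alpha|_v=(\Nm\fp)^{-\operatorname{ord}_{\fp}\alpha}$.
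\end{itemize}
The inclusion $\F\subset\R$ is the \emph{physical} place $v_0$. Let $\V$ be the finite set consisting of the other infinite places, and of the finite places at which some $|\gamma_{ij}|_v\neq1$. The product formula gives
\begin{equation}
\label{Product}
\sum_{v\in\V}n_v\log|\gamma_{ij}|_v=-\log|\gamma_{ij}| .
\end{equation}

\section{Main Result}
\label{Main}
We begin with the quantity that decides the question and with a necessary condition. We then work out the 3-user case, and finally state the theorem.

\begin{definition}
\label{Def}
For a place $v$ and $q\in(0,\infty)^K$, let
\[
\nu_{j,v}(q)=
\begin{cases}
\big(\sum_{i\neq j}|\gamma_{ij}|_v^2\,q_i^2\big)^{1/2}, & v\text{ infinite},\\[2pt]
\max_{i\neq j}|\gamma_{ij}|_v\,q_i, & v\text{ finite}.
\end{cases}
\]
If all cycle ratios are algebraic, the \emph{deficit} of the IC is
\begin{equation}
\label{Delta}
\Delta=\inf_{(q_v)_{v\in\V}}\ \max_{i\neq j}
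\left\{\sum_{v\in\V}n_v\log\frac{\nu_{j,v}(q_v)}{|\gamma_{ij}|_v\,q_{i,v}}-\log|g_{ij}|\right\}.
\end{equation}
Otherwise $\Delta=+\infty$.
\end{definition}

One can regard $q_{i,v}$ as the amplitude of user $i$ in a conjugate channel with gains $|\gamma_{ij}|_v$. In that channel, the link $(i,j)$ is charged the log-ratio of the total interference at receiver $j$ to its own contribution. The charges are compared with $\log|g_{ij}|$, the amount by which the link exceeds Carleial's threshold. The program \eqref{Delta} is convex in the variables $\log q_{i,v}$. Multiplying all cross gains by $t>0$ lowers $\Delta$ by $\log t$.

The next lemma says that in a very strong IC, the total interference must be resolvable while the desired signal is treated as noise.

\begin{lemma}
\label{Resolve}
Consider codes of length $n\to\infty$ whose error probability vanishes and whose rates tend to $(C_1,\dots,C_K)$. Fix $j$, let $S=\sum_{i\neq j}g_{ij}X_i^n$, and let $Z\sim\mathcal N(0,I_n)$ be independent of $S$ and of some side information $U$. Then, for every fixed $\tau\in(0,1)$,
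\[
I(S;S+\sqrt\tau Z\mid U)\leq I(S;S+Z\mid U)+o(n).
\]
In particular, a very strong IC has $|g_{ij}|\geq1$ for all $i\neq j$.
\end{lemma}
\begin{proof}
See Appendix \ref{AppResolve}.
\end{proof}

Now let $K=3$. Call the links $(1,2),(2,3),(3,1)$ forward and the other three backward, so that each receiver has one link of each kind. Suppose first that all backward links have $g_{ij}=\alpha$ and all forward links have $g_{ij}=\lambda\alpha$.

To see why conjugates matter, take $\lambda=\sqrt2$. The two interferers align if every user sends $X=A+\sqrt2B$, with $A$ and $B$ in a common lattice. Specifying $(A,B)$ amounts to specifying both $X$ and its conjugate $\bar X=A-\sqrt2B$, which is never transmitted. A receiver that decodes $X+\sqrt2X'$ therefore also decodes $\bar X-\sqrt2\bar X'$, whose variance is three times that of $\bar X$. This costs $\frac12\log3$ per channel use, and suggests the condition $\alpha^2>3$.

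Definition \ref{Def} gives the same value. Let $t_{j,v}$ be the log-ratio of the forward to the backward term of $\nu_{j,v}(q_v)$. These numbers are arbitrary subject to $\sum_jt_{j,v}=\log|\gamma|_v$. The backward link is charged $f_v(t_{j,v})$ and the forward link $f_v(t_{j,v})-t_{j,v}$, where $f_v(t)=\frac12\log(1+e^{2t})$ at infinite places and $f_v(t)=\max(t,0)$ at finite places. By convexity, the choice $t_{j,v}=\frac13\log|\gamma|_v$ minimizes the average of the three backward terms in \eqref{Delta}. By \eqref{Product} it makes all six terms equal, so it is optimal. Let $c\prod_{k=1}^d(x-\gamma_k)$, with $c>0$, be the minimal polynomial of $\gamma_1=\gamma=\lambda^3$ over $\mathbb Z$. Since $\prod_{\fp}\max(1,|\gamma|_{\fp})=c$, we obtain
\begin{equation}
\label{Cyclic}
\Delta=\frac12\log\frac{T(\lambda)}{\alpha^2},\qquad
T(\lambda)=c^{2/3}\prod_{k=2}^d\big(1+|\gamma_k|^{2/3}\big).
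\end{equation}
Table \ref{Tab} lists some values.

\begin{table}[ht]
\centering
\caption{Limiting threshold for $a^2/P$ in the cyclic 3-user IC with gains $1$, $a$, $\lambda a$}
\label{Tab}
\begin{tabular}{c|cccccccc}
\toprule
$\lambda$ & $1$ & $1.1$ & $2^{1/3}$ & $\sqrt2$ & $1.5$ & $(1+\sqrt5)/2$ & $2$ & $\pi$\\
\midrule
$T(\lambda)$ & $1$ & $100$ & $1$ & $3$ & $4$ & $(5-\sqrt5)/2$ & $1$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

Next, drop the symmetry and suppose that $\gamma=r/s$ is a fraction in lowest terms. Then $\V$ consists of the primes dividing $rs$. The forward charges add up to at least $\log|r|$ and the backward charges to at least $\log|s|$, and every nonnegative split of these two totals can be realized. Hence
\begin{equation}
\label{Rational}
\Delta=\max\left\{\max_{i\neq j}\log\frac1{|g_{ij}|},\ \frac13\log\frac{|r|}{|g_{12}g_{23}g_{31}|}\right\}.
\end{equation}
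In this case exactly one inequality is added to Carleial's six.

In general, the sign of the deficit determines the very strong regime at high SNR.

\begin{theorem}
\label{MainThm}
Consider real, fully connected Gaussian ICs with $K\geq3$ users.
\begin{enumerate}
\item[(a)] If $\Delta<-\frac12\log(1+1/P_{\min})$, then the IC is very strong.
\item[(b)] For all $\Gamma\geq1$ and $\varepsilon>0$ there is a $P_0=P_0(K,\Gamma,\varepsilon)$ such that every very strong IC with $P_{\min}\geq P_0$ and $\max_{i\neq j}|g_{ij}|\leq\Gamma$ has $\Delta\leq\varepsilon$. In particular, its cycle ratios are algebraic.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is proved in Appendix \ref{AppAch}. Part (b) is derived in Appendix \ref{AppConv} from Lemma \ref{Resolve} and the entropy inequality of Appendix \ref{AppEnt}.
\end{proof}

For the symmetric IC the set $\V$ is empty, and (a) is the condition of \cite{SridharanVSI} with strict inequality. By (b), for fixed and large enough SNRs, the very strong channels with $\max|g_{ij}|\leq\Gamma$ form a set of Lebesgue measure zero. The theorem also gives the threshold along every ray of cross gains.

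\begin{corollary}
Fix the nonzero gains $h_{ij}$ and multiply all cross gains by $t>0$. Let $t^*(P)$ be the infimum of the values of $t$ for which the IC is very strong at power $P$. Let $\Delta_0$ be the deficit evaluated at $g_{ij}=h_{ij}/(h_{ii}h_{jj})$. Then
\[
\lim_{P\to\infty}\frac{t^*(P)}{\sqrt P}=e^{\Delta_0},
\]
and the limit is finite if and only if all cycle ratios are algebraic.
\end{corollary}
\begin{proof}
The cycle ratios depend on neither $t$ nor $P$. For $t=\theta\sqrt P$, the deficit is $\Delta_0-\log\theta+o(1)$ uniformly in $\theta$, and the $g_{ij}$ are bounded when $\theta$ is bounded. Now apply the two parts of Theorem \ref{MainThm}.
\end{proof}

\section{Conclusion}
\label{Conclusion}
We have determined the high-SNR threshold at which interference stops reducing the capacity of a real, fully connected $K$-user Gaussian IC. It is Carleial's threshold multiplied by a factor that depends on the arithmetic of the cycle ratios. When this factor is finite, linear codes over the field of the cycle ratios attain it, and no other code does better.

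The value $P_0$ comes from a compactness argument and is not explicit. The theorem does not decide channels with $\Delta=0$, and it does not say how fast $t^*(P)/\sqrt P$ grows when a cycle ratio is transcendental.

\appendices

\section{Proof of Lemma \ref{Resolve}}
\label{AppResolve}
The argument follows \cite{PolyanskiyWu}. Write $X=X_j^n$, $p=1+P_j$ and $J(s)=I(S;\sqrt sS+Z)$. By Fano's inequality,
\begin{equation}
\label{Fano}
\tfrac n2\log p-o(n)\leq I(X;X+\sqrt pS+Z)\leq I(X;X+Z).
\end{equation}
Together with the power constraint, this shows that the divergence of $X+Z$ from $\mathcal N(0,pI_n)$ is $o(n)$. Talagrand's inequality \cite{Talagrand} bounds the squared quadratic Wasserstein distance to $\mathcal N(0,pI_n)$ by $2p$ times this divergence. So we can write $X+Z=G+E$, where $G\sim\mathcal N(0,pI_n)$, $\E\|E\|^2=o(n)$, and $(G,E)$ is independent of $S$.

Let $B=\sqrt pS+G$, so that the output is $B+E$. Fix $\delta>0$, and let $Z',Z''$ be independent standard Gaussian vectors. Then
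\begin{align*}
h(B+E)&\leq I(B+E;\,B+E+\sqrt\delta Z'+\delta Z'')+\tfrac n2\log2\pi e(\delta+\delta^2)\\
&\leq I(B;B+\sqrt\delta Z')+I(E;E+\delta Z'')+\tfrac n2\log2\pi e(\delta+\delta^2)\\
&=h(B+\sqrt\delta Z')+\tfrac n2\log(1+\delta)+o(n)\\
&\leq J(1)+\tfrac n2\log\big(2\pi e(p+\delta)(1+\delta)\big)+o(n).
\end{align*}
Also $h(\sqrt pS+Z)=J(p)+\frac n2\log2\pi e$. Inserting both into \eqref{Fano} and letting $\delta\to0$ gives $J(p)-J(1)=o(n)$. The function $J$ is nondecreasing and concave \cite{GuoShamaiVerdu}, so $J(1/\tau)-J(1)=o(n)$.

Realize $S_1=S+Z$ as a degraded version of $S_\tau=S+\sqrt\tau Z'$. Then
\[
I(S;S_\tau|U)-I(S;S_1|U)=I(S;S_\tau|S_1,U)\leq I(S,U;S_\tau|S_1)=J(1/\tau)-J(1),
\]
which proves the inequality. If $|g_{ij}|<1$, take $\tau=g_{ij}^2$ and let $U$ consist of the codewords other than $X_i^n$. We get $C_i\leq\frac12\log(1+g_{ij}^2P_i)$, a contradiction.

\section{Proof of Theorem \ref{MainThm}(a)}
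\label{AppAch}
Choose $(q_v)$ so that every term of the maximum in \eqref{Delta} is below $-\frac12\log(1+1/P_{\min})$. Let $d=[\F:\Q]$. Let $\F_\R\cong\R^d$ be the product of one copy of $\R$ or $\mathbb C$ for each infinite place. A fractional ideal $\fa$ is a lattice in $\F_\R$, with covolume proportional to $\Nm\fa$.

\emph{Inputs.} Let $G_1,\dots,G_K$ be independent centered Gaussian elements of $\F_\R$ with independent coordinates. The coordinate of $G_i$ at $v_0$ is $a_iX_i$, where $X_i\sim\mathcal N(0,P_i)$ is the channel input. Its coordinate at another infinite place $v$ has variance $q_{i,v}^2$, and is circularly symmetric if it is complex. Put
\[
T_j=\sum_{i\neq j}\gamma_{ij}G_i,\qquad Y_j^\circ=X_j+Z_j .
\]
By \eqref{Normal} and \eqref{Factor}, a multiple of $Y_j$ equals the physical coordinate of $T_j$ plus independent noise of variance $b_j^{-2}$. The variance of $a_iX_i$ given $Y_i^\circ$ is $a_i^2P_i/(1+P_i)$. Hence
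\begin{equation}
\label{Arch}
h(T_j|Y_j)-h(G_i|Y_i^\circ)\leq\sum_{v\in\V\text{ infinite}}n_v\log\frac{\nu_{j,v}(q_v)}{q_{i,v}}-\log|a_ib_j|+\frac12\log\Big(1+\frac1{P_i}\Big).
\end{equation}

\emph{Lattices.} For each finite place $\fp\in\V$, write $q_{i,\fp}=(\Nm\fp)^{-e_{i,\fp}}$. Let $U$ be an independent uniform variable on $[0,1]$, let $M$ be a large integer, and put
\[
\fa_i=M^{-1}\prod_{\fp\in\V}\fp^{\lfloor e_{i,\fp}+U\rfloor},\qquad
\fb_j=\sum_{i\neq j}\gamma_{ij}\fa_i .
\]
The map $e\mapsto\lfloor e+U\rfloor$ has mean $e$, and it commutes with minima and with integer shifts. Therefore
\begin{equation}
\label{Fin}
\E\log\frac{\Nm\fa_i}{\Nm\fb_j}=\sum_{\fp\in\V}\log\frac{\nu_{j,\fp}(q_\fp)}{q_{i,\fp}} .
\end{equation}
Write $G_i=A_i+D_i$, where $A_i\in\fa_i$ and $D_i$ lies in a fundamental parallelepiped of $\fa_i$. Let $D=(D_1,\dots,D_K)$ and $B_j=\sum_{i\neq j}\gamma_{ij}A_i\in\fb_j$. Given $(D,U)$, the class of $T_j$ modulo $\fb_j$ is known, and $B_j$ and $T_j$ determine each other.

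Let $G$ be Gaussian with a fixed nonsingular covariance, and let $\Lambda$ be a fixed lattice. By Poisson summation, the density of $G$ modulo $M^{-1}\Lambda$ is uniform up to a factor $1+o(1)$ as $M\to\infty$, whatever the mean of $G$. Thus
\[
H(G\mid G\bmod M^{-1}\Lambda)=h(G)-\log\operatorname{covol}(M^{-1}\Lambda)+o(1).
\]
Put $\eta_i=H(A_i|D_i,U,Y_i^\circ)$ and fix $\delta>0$. For large $M$ and all $i\neq j$, it follows that
\begin{align}
H(A_i|D_i,U)-\eta_i&\geq I(G_i;Y_i^\circ)-\delta=C_i-\delta,\label{Rate}\\
H(B_j|D,U,Y_j)&<\eta_i.\label{Dec}
\end{align}
Indeed, by \eqref{Product}, the right sides of \eqref{Arch} and \eqref{Fin} add up to the $(i,j)$ term of \eqref{Delta} plus $\frac12\log(1+1/P_i)$, and this sum is negative.

\emph{Linear code.} Take a prime ideal outside $\V$ that does not divide $M$. Let a bar denote reduction to its residue field $\Bbbk$, so that $\bar B_j=\sum_{i\neq j}\bar\gamma_{ij}\bar A_i$. The variables $A_j$ and $B_j$ have finite entropy, and reduction is injective on a given finite set for all but finitely many primes. So we can choose the prime such that $H(A_j|\bar A_j)\leq\delta$ and $H(B_j|\bar B_j)\leq\delta$ for all $j$.

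Take $n$ i.i.d.\ copies of all variables, and a uniformly random matrix $\Theta$ over $\Bbbk$ with $n$ columns. The syndrome of user $i$ consists of the first $k_i=\lceil n(\eta_i+\delta)/\log|\Bbbk|\rceil$ entries of $\Theta\bar A_i^n$. Let $Q$ consist of $U^n$, $D^n$, $\Theta$ and all syndromes. Given $Q$, the inputs $X_i^n$ are independent.

By linearity, $Q$ determines the first $\min_{i\neq j}k_i$ entries of $\Theta\bar B_j^n$. A random linear hash whose rate exceeds the conditional entropy of a source allows its recovery from the side information, by the Slepian--Wolf theorem. By \eqref{Dec}, the choice of $k_j$ and Fano's inequality,
\[
H(B_j^n|Y_j^n,Q)\leq n\delta+o(n),\qquad H(A_j^n|Y_j^{\circ n},Q)\leq n\delta+o(n).
\]
Since $(B_j,D,Y_j)$ determines $Y_j^\circ$, we obtain from \eqref{Rate}
\[
I(X_j^n;Y_j^n|Q)\geq H(A_j^n|Q)-2n\delta-o(n)\geq n(C_j-4\delta)-o(n).
\]
The rates $\frac1nI(X_j^n;Y_j^n|Q)$ are simultaneously achievable by random coding over blocks of length $n$, with $Q$ as a time-sharing variable \cite{ElGamalKim}. As $\delta$ is arbitrary and $\mathcal C$ is closed, $(C_1,\dots,C_K)\in\mathcal C$. The single-user bounds give the reverse inclusion.

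\section{An Entropy Inequality}
\label{AppEnt}
In this appendix, $\F$ is a field of characteristic zero generated by nonzero elements $\gamma_{ij}$ that equal $1$ on the spanning tree. In particular, $\F$ is countable.

\subsection{Systems}
Let $\mathcal A$ be a finite set of \emph{types}. We consider linear forms over $\F$ in variables $x_{a,t}$, where $a\in\mathcal A$ and $t\in\mathbb N$. The variables of type $a$ stand for independent copies of one codeword, and $x_a$ denotes any of them. A \emph{system} is a real function $\psi$ on the finite-dimensional spaces of forms, with $\psi(0)=0$, such that
\begin{itemize}
\item[(S1)] $\psi(L+M)+\psi(L\cap M)\leq\psi(L)+\psi(M)$;
\item[(S2)] $\psi(L+M)=\psi(L)+\psi(M)$ if $L$ and $M$ involve disjoint sets of variables;
\item[(S3)] $\psi$ is invariant under permutations of the variables that preserve types.
\end{itemize}
Adding a multiple of $\dim L$ to $\psi(L)$ gives another system. For a form $f$, we write $\psi(f)$ for the value on its span. We put $\psi(L|W)=\psi(L+W)-\psi(W)$. By (S1),
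\begin{equation}
\label{Cond}
\psi(L|W')\leq\psi(L|W)\quad\text{if }W\subseteq W'\text{ and }L\cap W'=0 .
\end{equation}
Completing $L$ to a coordinate space by adding variables, we also get
\begin{equation}
\label{Lower}
\psi(L)\geq\dim L\cdot\min_a\psi(x_a).
\end{equation}

For nonzero forms $x,y,z$ in disjoint variables and $\alpha,\beta\in\F$, we have
\begin{align}
\psi(x)&\leq\psi(x+y),\label{I1}\\
\psi(x+y+z)+\psi(x)&\leq\psi(x+y)+\psi(x+z),\label{I2}\\
\psi(y-z)+\psi(x)&\leq\psi(x+y)+\psi(x+z),\label{I3}\\
\psi(x+z+(\alpha+\beta)y)+\psi(x)+\psi(z)&\leq\psi(x+\alpha y)+\psi(z+\beta y)+\psi(x+z).\label{I4}
\end{align}
To see this, apply (S1) to the pairs
\[
\langle x+y\rangle,\langle y\rangle;\qquad
\langle x+y,z\rangle,\langle x+z,y\rangle;\qquad
\langle x+y,x+z\rangle,\langle y,z\rangle;\qquad
\langle x+\alpha y,z+\beta y\rangle,\langle x+z,y\rangle,
\]
respectively, and use (S2) and subadditivity. Inequalities \eqref{I2} and \eqref{I3} are those of Kaimanovich--Vershik and Ruzsa (see \cite{Tao}), and \eqref{I4} is the data processing step behind Stam's inequality.

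When the types are $1,\dots,K$, we write $S_j=\sum_{i\neq j}\gamma_{ij}x_i$.

\begin{lemma}
\label{Finite}
Let $\psi$ satisfy (S1)--(S3) with values in $(-\infty,+\infty]$. If all $\psi(x_i)$ and $\psi(S_j)$ are finite, then $\psi$ is finite everywhere.
\end{lemma}
\begin{proof}
Inequality \eqref{I1} remains valid if $\psi(y)$ is finite, and \eqref{I2}--\eqref{I4} remain valid if $\psi(x),\psi(y),\psi(z)$ are finite. For nonzero multiples $x,y$ of variables, write $x\sim y$ if $\psi(x+y)<\infty$ when distinct copies are used. By \eqref{I1}, $\gamma_{ij}x_i\sim\gamma_{kj}x_k$ for distinct $i,k\neq j$. By \eqref{I1} and \eqref{I2}, $\sim$ is then an equivalence relation. It is invariant under common scaling.

Moving along the tree shows that all $x_i$ are equivalent, and hence that $x_1\sim\gamma_{ij}x_1$. The set $\{0\}\cup\{\alpha:x_1\sim\alpha x_1\}$ is closed under products and inverses. It contains $-1$ by \eqref{I3}, and is closed under sums by \eqref{I4} and \eqref{I1}. So it equals $\F$. Induction with \eqref{I2} shows that $\psi$ is finite on every form, and subadditivity gives the claim.
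\end{proof}

From now on assume $\F\subset\R$. We call a system on the types $1,\dots,K$ \emph{expanding} if
\begin{equation}
\label{Expand}
\psi(x_{1,1}+\alpha x_{1,2})-\psi(x_1)\geq\log|\alpha|\quad\text{for all nonzero }\alpha\in\F .
\end{equation}

For nonnegative weights $\pi=(\pi_{ij})_{i\neq j}$, the \emph{margins} are $u_i=\sum_j\pi_{ij}$ and $w_j=\sum_i\pi_{ij}$. Let $\Pi(u,w)$ be the polytope of weights with these margins. We call $(u,w)$ \emph{admissible} if it is the pair of margins of positive integer weights, and if $\sum_{i\in I}u_i\neq\sum_{j\in J}w_j$ unless $I$ and $J$ are both empty or both equal to $\{1,\dots,K\}$. The graph of cross links is connected, so the second requirement only excludes finitely many hyperplanes of weights.

If $\F$ is a number field, put $\epsilon_v=1$ at infinite places and $\epsilon_v=0$ at finite places, and let
\begin{align}
\Phi_v(u,w)&=\inf_q\Big\{\sum_jw_j\log\nu_{j,v}(q)-\sum_iu_i\log q_i\Big\}\label{Phi}\\
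&=\max_{\pi\in\Pi(u,w)}\sum_{i\neq j}\pi_{ij}\Big(\log|\gamma_{ij}|_v+\frac{\epsilon_v}2\log\frac{w_j}{\pi_{ij}}\Big).\label{PhiDual}
\end{align}
For the second line, write $\log\nu_{j,v}(q)$ as the maximum of $\sum_i\theta_i(\log(|\gamma_{ij}|_vq_i)-\frac{\epsilon_v}2\log\theta_i)$ over probability vectors $\theta$. Then apply the minimax theorem. The infimum over $q$ forces the margins $u$.

\begin{theorem}
\label{EntThm}
If there is an expanding system $\psi$, then $\F$ is a number field. Moreover, for all admissible $(u,w)$,
\[
F(\psi)\triangleq\sum_jw_j\psi(S_j)-\sum_iu_i\psi(x_i)\ \geq\sum_{v\in\V\cup\{v_0\}}n_v\Phi_v(u,w).
\]
\end{theorem}

We fix an admissible pair $(u,w)$. The proof first replaces $\psi$ by a minimizer of $F$ on which sums of copies act in a uniform way. It then treats sums of copies of one variable, and finally reduces $F$ to that case.

\subsection{Signals}
A \emph{signal} is a pair $y=(f|W)$, where $f$ is a form and $W$ is a finite-dimensional space of forms with $f\notin W$. We identify signals that differ by renaming variables, and put $\psi(y)=\psi(f|W)$. For $\alpha\neq0$, let $\alpha y=(\alpha f|W)$. The sum of two signals is $(f+f'|W+W')$, always formed from copies in disjoint variables.

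A tuple $\mathbf y=(y_a)_{a\in\mathcal A}$ of signals induces a system $\psi^{\mathbf y}$ with types $\mathcal A$. To evaluate $\psi^{\mathbf y}(L)$, replace each variable $x_{a,t}$ by the form of a separate copy of $y_a$, and condition on the spaces of all these copies. By (S2), conditioning on the spaces of further copies changes nothing. Property (S1) is inherited because the substitution is injective modulo the conditioning space. Consequently, \eqref{I1}--\eqref{I4} hold for signals.

Write $\iota(y|x)=\psi(x+y)-\psi(x)$. Then \eqref{I1}, \eqref{I2} and \eqref{I4} give
\begin{align}
0\leq\iota(y|x+z)&\leq\iota(y|x),\label{J1}\\
\iota(z|x)&\leq\iota(y|x)+\iota(z|y),\label{J2}\\
\iota((\alpha+\beta)y|x+z)&\leq\iota(\alpha y|x)+\iota(\beta y|z).\label{J3}
\end{align}
In an expanding system, \eqref{J2} yields, for every signal $y$ and every $k\geq1$,
\[
k\log|\alpha|\leq\iota(\alpha^kx_1|x_1)\leq\iota(y|x_1)+k\,\iota(\alpha y|y)+\iota(x_1|y).
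\]
Hence $\iota(\alpha y|y)\geq\log|\alpha|$, and induced systems are again expanding.

We next describe a splitting operation, which is a version of the fibring argument of \cite{GGMT}. Let $\mathbf y^1,\dots,\mathbf y^m$ be $\mathcal A$-tuples of signals, with $y_a^l=(f_a^l|W_a^l)$ in disjoint variables. Let $\xi_1,\dots,\xi_m$ be a basis of $\F^m$. Write $\xi\cdot f_a=\sum_l\xi(l)f_a^l$, and define tuples $\mathbf z^1,\dots,\mathbf z^m$ by
\[
z_a^k=\Big(\xi_k\cdot f_a\ \Big|\ \langle\xi_1\cdot f_a,\dots,\xi_{k-1}\cdot f_a\rangle+\sum_lW_a^l\Big).
\]
Let $\tilde\psi$ be the system induced by all the $y_a^l$, with variables $x^l_{a,t}$. Let $\xi\otimes L$ be the image of $L$ under $x_{a,t}\mapsto\sum_l\xi(l)x^l_{a,t}$.

\begin{lemma}
\label{Split}
For all spaces $L_1,\dots,L_m$,
\begin{equation}
\label{Split1}
\tilde\psi\Big(\sum_k\xi_k\otimes L_k\Big)\geq\sum_k\psi^{\mathbf z^k}(L_k).
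\end{equation}
In particular, for every $L$,
\begin{equation}
\label{Split2}
\sum_l\psi^{\mathbf y^l}(L)\geq\sum_k\psi^{\mathbf z^k}(L),
\end{equation}
with equality if $L$ is spanned by a variable.
\end{lemma}
\begin{proof}
Let $V$ be the span of the variables that occur in the $L_k$. By definition,
\[
\psi^{\mathbf z^k}(L_k)=\tilde\psi\Big(\xi_k\otimes L_k\ \Big|\ \sum_{r<k}\xi_r\otimes V\Big).
\]
The sum of the spaces $\xi_r\otimes V$ is direct. So \eqref{Split1} follows from the chain rule and \eqref{Cond}, with equality if all $L_k$ equal $V$. If all $L_k$ equal $L$, then $\sum_k\xi_k\otimes L$ is the sum over $l$ of the copies of $L$ in the variables $x^l_{a,t}$. Now (S2) gives \eqref{Split2}.
\end{proof}

\subsection{A homogeneous minimizer}
We write a finite multiset of nonzero elements of $\F$ as a formal sum $s=[\alpha_1]+\dots+[\alpha_m]$. Multisets are multiplied by the rule $[\alpha][\beta]=[\alpha\beta]$, and $s\preceq s'$ denotes inclusion. An integer factor denotes repetition, so $2[1]$ differs from $[2]$. For a signal $y$, put $sy=\alpha_1y+\dots+\alpha_my$.

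\begin{lemma}
\label{Homog}
If expanding systems exist, then $F$ has a minimizer $\psi$ among them with the following property. There is a function $\phi$ on nonempty multisets such that
\begin{equation}
\label{H}
\psi(sy)=\psi(y)+\phi(s)\quad\text{for every signal }y .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the set of expanding systems normalized by $\psi(x_1)=0$, with the topology of pointwise convergence. Normalizing does not change $F$. We have $F(\psi)=\sum\pi_{ij}(\psi(S_j)-\psi(x_i))$ with positive weights $\pi_{ij}$, and each difference is nonnegative by \eqref{I1}. So a bound on $F$ bounds all $\psi(x_i)$ and $\psi(S_j)$. There are countably many spaces of forms. By \eqref{Lower} and Lemma \ref{Finite}, the sublevel sets of $F$ in $\mathcal E$ are therefore compact.

Enumerate the spaces as $L_1,L_2,\dots$. Let $\mathcal E_0$ be the set of minimizers of $F$ in $\mathcal E$, and let $\mathcal E_r$ be the set of minimizers of $\psi(L_r)$ in $\mathcal E_{r-1}$. These sets are nonempty and compact, and their intersection is a single system.

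Given $\psi\in\mathcal E$ and a basis of $\F^m$, apply Lemma \ref{Split} with every $\mathbf y^l$ equal to $(x_1,\dots,x_K)$. Put $c_k=\psi^{\mathbf z^k}(x_1)$ and $\psi_k=\psi^{\mathbf z^k}-c_k\dim$. Then $\psi_k\in\mathcal E$ and $\sum_kc_k=0$. By \eqref{Split2}, the average of $F(\psi_k)$ is at most $F(\psi)$, and the average of $\psi_k(L_r)$ is at most $\psi(L_r)$. It follows by induction on $r$ that $\psi\in\mathcal E_r$ implies $\psi_k\in\mathcal E_r$ for all $k$. For the system $\psi$ in the intersection, we conclude that
\[
\psi^{\mathbf z^k}=\psi+c_k\dim\qquad(k=1,\dots,m).
\]

Now let $s=[\alpha_1]+\dots+[\alpha_m]$, take a basis with $\xi_1=(\alpha_1,\dots,\alpha_m)$, and set $\phi(s)=c_1$. For $y=(f|W)$,
\[
\psi(sy)=\tilde\psi\Big(\xi_1\otimes f\ \Big|\ \sum_k\xi_k\otimes W\Big).
\]
By \eqref{Cond}, this is at most $\tilde\psi(\xi_1\otimes f|\xi_1\otimes W)=\psi(y)+c_1$. For the reverse inequality, apply \eqref{Split1} to the spaces $W+\langle f\rangle,W,\dots,W$. This gives
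\[
\psi(sy)+m\psi(W)\geq\psi(W+\langle f\rangle)+(m-1)\psi(W)+c_1+\dim W\sum_kc_k ,
\]
that is, $\psi(sy)\geq\psi(y)+c_1$.
\end{proof}

It suffices to prove Theorem \ref{EntThm} for this minimizer, which we fix from now on. By \eqref{H}, \eqref{I1} and \eqref{Expand}, the function $\phi$ is monotone under inclusion, and
\begin{equation}
\label{PhiProp}
\phi(ss')=\phi(s)+\phi(s'),\qquad\phi([\alpha])=0,\qquad\phi([\beta]+[\beta'])\geq\log|\beta'/\beta| .
\end{equation}
The function $m\mapsto\phi(m[1])$ is nondecreasing and turns products into sums. Hence $\phi(m[1])=\kappa\log m$ for some finite $\kappa\geq0$.

\subsection{Sums of copies of one variable}
The conjugate channels enter in the next lemma.

\begin{lemma}
\label{Height}
The field $\F$ is a number field. If $s=\sum_{l=1}^TA_l^2[\alpha_l]$ with positive integers $A_l$, then
\[
\phi(s)\geq\sum_vn_v\log\max_l\big(A_l^{\epsilon_v}|\alpha_l|_v\big)-\kappa\log(4T),
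\]
where the sum runs over all places.
\end{lemma}
\begin{proof}
\emph{Step 1: short combinations add little entropy.} Write $\iota(s'|s)=\phi(s+s')-\phi(s)$, and let $e$ be any nonempty multiset. For $\omega\in e$, $\alpha\neq0$ and $m\geq1$,
\[
\iota([\omega\alpha]\mid m\,e[\alpha])\leq\iota(e[\alpha]\mid m\,e[\alpha])=\kappa\log(1+1/m)\leq\kappa/m .
\]
Call $\beta=\sum_lc_l\alpha_l$ \emph{short} if each $c_l$ is a sum of at most $A_l$ elements of $e$, with repetitions allowed. Split a nonzero short $\beta$ into its terms $\omega\alpha_l$, and discard any group of terms that sums to zero. Use the last display with $m=A_lT$ for each term, and combine the terms by \eqref{J3} and \eqref{J1}. This gives $\iota([\beta]\mid Tes)\leq\kappa$. So, by \eqref{PhiProp} and \eqref{J1}, any two nonzero short elements satisfy
\begin{equation}
\label{Short}
\log|\beta'/\beta|\leq\phi(Tes+[\beta]+[\beta'])\leq\phi(s)+\kappa\log T+\phi(e)+2\kappa .
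\end{equation}

\emph{Step 2: the degree is finite.} Let $\alpha_1,\dots,\alpha_T\in\F$ be linearly independent over $\Q$. Take $e=[1]+[-1]$ and all $A_l=A$. The $(A+1)^T$ real numbers $\sum_lc_l\alpha_l$ with integers $0\leq c_l\leq A$ are distinct. Their largest and smallest positive differences are short, and have ratio at least $A^T$. By \eqref{Short}, $T\log A\leq2\kappa\log A+O(1)$ as $A\to\infty$. Hence $[\F:\Q]\leq2\kappa$.

\emph{Step 3: elements of a box are short.} Let $s$ be as in the statement. Put $\fa=\sum_l\alpha_l\OO$, and $\rho_v=\max_lA_l|\alpha_l|_v$ for infinite $v$. The sum over places in the statement equals
\[
\chi=\sum_{v\text{ infinite}}n_v\log\rho_v-\log\Nm\fa ,
\]
and $\chi\geq0$ by the product formula for $\alpha_1$. Let
\[
\mathcal B_k(R)=\{\beta\in\fa^k:\ |\beta|_v\leq R\rho_v^k\text{ for all infinite }v\}.
\]
We claim that there is an $R_0$ such that, for $R\geq R_0$ and $k\geq1$, each $\beta\in\mathcal B_k(R)$ can be written as
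\begin{equation}
\label{Digit}
\beta=\sum_l\alpha_l\beta_l,\qquad\beta_l\in\mathcal B_{k-1}(2A_lR).
\end{equation}

Let $\F_\R$ be as in Appendix \ref{AppAch}. The linear equation in \eqref{Digit} has a solution in $(\fa^{k-1})^T$. It also has a solution in $\F_\R^T$ with $|\beta_l|_v\leq A_lR\rho_v^{k-1}$: at each place, use only an index that attains $\rho_v$. The two solutions differ by an element of $\mathcal N=\{z\in\F_\R^T:\sum_l\alpha_lz_l=0\}$.

The set $\mathcal N\cap\OO^T$ is a full lattice in $\mathcal N$. Let $R_0$ bound its covering radius in the maximum norm. Multiplication by $\alpha_1^{k-1}$ preserves $\mathcal N$. So every point of $\mathcal N$ can be approximated by a point of $\mathcal N\cap(\fa^{k-1})^T$, with error at most $R_0|\alpha_1|_v^{k-1}\leq R_0\rho_v^{k-1}$ at each place $v$. Correcting the first solution by such a point proves the claim.

Fix a large $R\geq R_0$, and let $e$ consist of a $\mathbb Z$-basis of $\OO$ and its negatives. Iterating \eqref{Digit} writes any $\beta\in\mathcal B_k(R)$ as an $\OO$-combination of the $T^k$ products $\alpha_{l_1}\cdots\alpha_{l_k}$. The coefficient of such a product has size at most $2^kRA_{l_1}\cdots A_{l_k}$ at every infinite place. Thus there is an integer $C$, independent of $k$, such that all elements of $\mathcal B_k(R)$ are short for the multiset
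\[
C^24^ks^k=\sum_{l_1,\dots,l_k}(C2^kA_{l_1}\cdots A_{l_k})^2\,[\alpha_{l_1}\cdots\alpha_{l_k}].
\]

\emph{Step 4: a small and a large element.} We use Minkowski's theorem in the following form \cite{Neukirch}: a fractional ideal $\fb$ contains a nonzero $\beta$ with $|\beta|_v\leq t_v$ at all infinite places, provided that $\prod_vt_v^{n_v}$ exceeds $\Nm\fb$ times a constant depending only on $\F$. If $R$ is large enough, then for every $k$ this gives a nonzero $\beta\in\mathcal B_k(R)$ with
\[
|\beta|\leq R\rho_{v_0}^ke^{-k\chi}.
\]
If $l$ attains $\rho_{v_0}$, then $\beta'=(A_l\alpha_l)^k$ lies in $\mathcal B_k(R)$ and $|\beta'|=\rho_{v_0}^k$. Now \eqref{Short} gives
\[
k\chi-\log R\leq k\phi(s)+k\kappa\log(4T)+O(1).
\]
Divide by $k$ and let $k\to\infty$.
\end{proof}

\subsection{Reduction to one variable}
\begin{lemma}
\label{Latin}
Let $y_1,\dots,y_N$ be signals. For each permutation $\sigma$ of $\{1,\dots,N\}$, let $p_\sigma$ be a possibly empty multiset, and suppose that $p=\sum_\sigma p_\sigma$ is nonempty. Then
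\[
\sum_{t=1}^N\psi\Big(\sum_\sigma p_\sigma y_{\sigma(t)}\Big)\geq N\phi(p)+\sum_{t=1}^N\psi(y_t).
\]
\end{lemma}
\begin{proof}
For a tuple $\mathbf y=(y_\tau)$ of signals indexed by the $m=N!$ permutations, put
\[
E(\mathbf y)=\sum_\tau\Big[\psi\Big(\sum_\sigma p_\sigma y_{\sigma\tau}\Big)-\psi(y_\tau)\Big].
\]
By \eqref{I1}, the infimum $E_*$ of $E$ over all such tuples is nonnegative.

The $m$ right translates $(y_{\tau\rho})_\tau$ of $\mathbf y$ all have the same value of $E$. Apply Lemma \ref{Split} to these translates, with $\xi_1=(1,\dots,1)$. Every entry of $\mathbf z^1$ is the same signal $\sum_\rho y_\rho$, so $E(\mathbf z^1)=m\phi(p)$ by \eqref{H}. Hence
\[
mE(\mathbf y)\geq\sum_kE(\mathbf z^k)\geq m\phi(p)+(m-1)E_* .
\]
Taking the infimum over $\mathbf y$ gives $E_*\geq m\phi(p)$. The lemma is the special case $y_\tau=y_{\tau(1)}$, divided by $(N-1)!$.
\end{proof}

By \eqref{H}, we can extend $\phi$, and $\psi$ on combinations $\sum_is_iy_i$, to nonnegative rational multiplicities by clearing denominators. Equation \eqref{H}, monotonicity and Lemma \ref{Latin} remain valid. The next lemma scales the matrix $([\gamma_{ij}])$ by multisets so that Lemma \ref{Latin} applies to it. It is a formal analogue of Sinkhorn's matrix scaling.

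\begin{lemma}
\label{Scale}
For every $\delta>0$ there are nonempty multisets $r_1,\dots,r_K$, with rational multiplicities, such that
\[
F(\psi)\geq\sum_jw_j\,\phi\Big(\sum_{i\neq j}[\gamma_{ij}]r_i\Big)-\sum_iu_i\,\phi(r_i)-\delta .
\]
\end{lemma}
\begin{proof}
A \emph{table} is an array $m=(m_{ij})_{i\neq j}$ of nonnegative integers. Write $\gamma^m=\prod\gamma_{ij}^{m_{ij}}$ and $m!=\prod m_{ij}!$. Let $\mathcal Z(a,b)=\sum_m[\gamma^m]/m!$, summed over the tables with margins $(a,b)$. Let $N=\sum_iu_i$, let $k$ be large, and let $e_i$ denote the unit vectors. Put
\[
r_i=\mathcal Z(ku+e_1-e_i,\ kw),\qquad c_j=\mathcal Z(ku-e_1,\ kw-e_j).
\]
Multiplying out,
\begin{equation}
\label{M}
M_{ij}\triangleq r_i[\gamma_{ij}]c_j=2^{2kN-1}\sum_m\frac{m_{ij}\,p_{ij}(m)}{m!}\,[\gamma^m],
\end{equation}
where $m$ runs over the tables with margins $(2ku,2kw)$. For $m_{ij}\geq1$, the number $p_{ij}(m)$ is defined as follows. Remove one unit from the entry $(i,j)$ of $m$, and keep each remaining unit independently with probability $1/2$. Then $p_{ij}(m)$ is the probability that the kept units have margins $(ku+e_1-e_i,kw)$.

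We show that, up to a factor $1+o(1)$ uniform in $m$, this probability is a positive number that does not depend on $(i,j)$. Let $m'$ be the table after the removal. Fourier inversion, with $\theta_1=0$ because one margin is redundant, gives
\[
p_{ij}(m)=\frac1{(2\pi)^{2K-1}}\int_{[-\pi,\pi]^{2K-1}}e^{\mathrm i\langle(\theta,\theta'),\zeta\rangle}\prod_{a\neq b}\cos^{m'_{ab}}\Big(\frac{\theta_a+\theta'_b}2\Big)\,d\theta\,d\theta' .
\]
Here $\zeta$ is the mean of the margins minus their target, and is bounded. By admissibility, every cut of the graph of cross links carries at least $2k$ units of $m$. So the links with $m_{ab}\geq2k/K^2$ form a connected spanning subgraph. Outside the cube $\|(\theta,\theta')\|_\infty\leq k^{-1/3}$, the integrand is therefore $O(e^{-ck^{1/3}})$ for some $c>0$. Inside the cube, it equals
\[
(1+o(1))\prod_{a\neq b}\cos^{m_{ab}}\Big(\frac{\theta_a+\theta'_b}2\Big).
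\]
This product is positive and independent of $(i,j)$, and its integral over the cube is at least a constant times $k^{-(2K-1)/2}$. This proves the assertion. Each link is used by some table, so $r_i$ and $c_j$ are nonempty.

It follows from \eqref{M} that there are positive rational numbers $\beta(m)$ and rational $\eta_k\to0$ such that
\begin{equation}
\label{Sandwich}
(1-\eta_k)B_{ij}\preceq M_{ij}\preceq(1+\eta_k)B_{ij},\qquad
B_{ij}=\sum_m\beta(m)\frac{m_{ij}}{2k}[\gamma^m].
\end{equation}

Put $y_i=\big(\prod_{l\neq i}r_l\big)x_i$, and form a list of $N$ signals in which $y_i$ occurs $u_i$ times. Also form $N$ rows, of which $w_j$ have type $j$. For each table $m$, consider the $N\times N$ matrix whose entry in a row of type $j$ and a column holding $y_i$ is $m_{ij}/(2ku_iw_j)$, with $m_{jj}=0$. This matrix is doubly stochastic. By Birkhoff's theorem, it is a convex combination of permutation matrices with rational coefficients $\lambda_\sigma(m)$.

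Apply Lemma \ref{Latin} with $p_\sigma=\sum_m\lambda_\sigma(m)\beta(m)[\gamma^m]$. A row of type $j$ gives the combination $w_j^{-1}\sum_iB_{ij}y_i$, and $p=w_j^{-1}\sum_iB_{ij}$ for every $j$. Hence
\[
\sum_jw_j\Big[\psi\Big(\sum_{i\neq j}B_{ij}y_i\Big)-\phi\Big(\sum_{i\neq j}B_{ij}\Big)\Big]\geq\sum_iu_i\psi(y_i).
\]
By \eqref{Sandwich}, the same inequality holds with $M_{ij}$ in place of $B_{ij}$, up to an error $N\kappa\log\frac{1+\eta_k}{1-\eta_k}$. This error is below $\delta$ for large $k$. Finally,
\[
\sum_{i\neq j}M_{ij}y_i=c_j\Big(\prod_lr_l\Big)S_j,\qquad
\sum_{i\neq j}M_{ij}=c_j\sum_{i\neq j}[\gamma_{ij}]r_i .
\]
Substituting these expressions and using \eqref{H} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{EntThm}]
Lemma \ref{Height} shows that $\F$ is a number field. For $k\geq1$, let
\[
s_k=\sum_m\mu(m)[\gamma^m],\qquad\mu(m)=\frac{\prod_j(kw_j)!}{m!},
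\]
where $m$ runs over the tables with margins $(ku,kw)$. By the multinomial theorem,
\[
\prod_j\Big(\sum_{i\neq j}[\gamma_{ij}]r_i\Big)^{kw_j}\succeq s_k\prod_ir_i^{ku_i}
\]
for any multisets $r_i$. Lemma \ref{Scale}, with $\delta\to0$, therefore gives $F(\psi)\geq\phi(s_k)/k$.

The number of tables is polynomial in $k$. Lemma \ref{Height}, with $A_m=\lfloor\sqrt{\mu(m)}\rfloor$, gives
\[
\phi(s_k)\geq\sum_{v\in\V\cup\{v_0\}}n_v\max_m\Big(\log|\gamma^m|_v+\frac{\epsilon_v}2\log\mu(m)\Big)-O(\log k),
\]
since all other places contribute zero. At each place, choose a rational $\pi\in\Pi(u,w)$ close to the maximizer in \eqref{PhiDual}, and take $m=k\pi$. By Stirling's formula, $\log\mu(k\pi)=k\sum\pi_{ij}\log(w_j/\pi_{ij})+O(\log k)$. Letting $k\to\infty$ through common multiples of the denominators completes the proof.
\end{proof}

\section{Proof of Theorem \ref{MainThm}(b)}
\label{AppConv}
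Suppose that the statement fails for some $\Gamma$ and $\varepsilon$. Then there is a sequence of very strong ICs, indexed by $\ell$, with $P_{\min}^{(\ell)}\to\infty$ and $\Delta^{(\ell)}>\varepsilon$. By Lemma \ref{Resolve}, they satisfy $1\leq|g_{ij}^{(\ell)}|\leq\Gamma$. So the factors in \eqref{Factor} are bounded and bounded away from zero. Fix a nonprincipal ultrafilter on $\mathbb N$. Limits in $n$ and $\ell$, and the words ``almost all'', refer to this ultrafilter.

\subsection{The system of one channel}
Fix $q\in(0,\infty)^K$ and a large $\ell$, which we suppress from the notation. Take codes as in Lemma \ref{Resolve}, and write $X_i$ for the codeword of user $i$. By Fano's inequality,
\begin{equation}
\label{Good}
H(X_i)=nC_i+o(n),\qquad H(X_i|X_i+Z)=o(n).
\end{equation}

Let $\rho=\sqrt{P_{\min}}$ and $p_i=\rho q_i^2/a_i^2$, so that $p_i<P_i$. Let $U_i$ be $X_i$ plus independent white Gaussian noise of variance $P_ip_i/(P_i-p_i)$. Linear estimation and the Gaussian capacity bound give
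\begin{equation}
\label{Side}
\E\|X_i-\E[X_i|U_i]\|^2\leq np_i,\qquad I(X_i;U_i)\leq\tfrac n2\log(P_i/p_i).
\end{equation}
In particular, $H(X_i|U_i)\geq\frac n2\log p_i-o(n)$.

Let $(X_{i,t},U_{i,t})$ be independent copies of $(X_i,U_i)$, and evaluate the variable $x_{i,t}$ as $a_iX_{i,t}$. For real forms $f_1,\dots,f_r$, put
\[
\mathsf H(f_1,\dots,f_r)=\lim_{\tau\downarrow0}\ \lim_n\ \frac1nI\big(\mathbf X;\ f_1+\sqrt\tau Z_1,\dots,f_r+\sqrt\tau Z_r\ \big|\ \mathbf U\big).
\]
Here $\mathbf X$ and $\mathbf U$ collect the copies involved, and the $Z_k$ are independent standard Gaussian vectors. The inner limit is monotone in $\tau$ and bounded by the total rate of these copies, so $\mathsf H$ is well defined.

The value of $\mathsf H$ depends only on the span of the forms. Indeed, noisy versions of forms in the span can be simulated from those of $f_1,\dots,f_r$ after changing $\tau$ by a constant factor. The observations are conditionally independent given $\mathbf X$, so the mutual information is submodular in the set of observations. Extending a basis of $L\cap M$ to bases of $L$ and of $M$ then proves (S1). Properties (S2) and (S3) are immediate. Thus $\mathsf H$ is a system over $\R$.

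It satisfies
\begin{align}
\tfrac12\log p_i\leq\mathsf H(x_i)&\leq\tfrac12\log(1+p_i),\label{Hx}\\
\mathsf H(S_j)&\leq\tfrac12\log\Big(1+\rho b_j^2\sum_{i\neq j}\gamma_{ij}^2q_i^2\Big),\label{HS}\\
\mathsf H(x_{1,1}+\alpha x_{1,2})-\mathsf H(x_1)&\geq-\tfrac12\log\big(p_1^{-1}+\alpha^{-2}\big)\qquad(\alpha\neq0).\label{Hexp}
\end{align}
The bounds \eqref{Hx} follow from \eqref{Good} and \eqref{Side}. For \eqref{HS}, note that $b_jS_j$ evaluates to the vector $S$ of Lemma \ref{Resolve}. That lemma lets us replace $\tau$ by $1$, and then \eqref{Side} bounds the conditional variance of $S$.

For \eqref{Hexp}, let $X,X'$ be two copies of $X_1$, and let $O=X+\alpha X'+\sqrt\tau Z$. By the chain rule,
\[
I(X,X';O|\mathbf U)=I(X;X+\sqrt\tau Z|\mathbf U)+H(X'|\mathbf U)-H(X'|O,\mathbf U).
\]
From $(O,\mathbf U)$, one can estimate $X'$ with mean square error at most $n(p_1+\tau)/\alpha^2$. So \eqref{Good} gives
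\[
H(X'|O,\mathbf U)\leq I(X';X'+Z'|O,\mathbf U)+o(n)\leq\frac n2\log\Big(1+\frac{p_1+\tau}{\alpha^2}\Big)+o(n).
\]
Together with $H(X'|\mathbf U)\geq\frac n2\log p_1-o(n)$, this proves \eqref{Hexp}.

\subsection{The limit of the channels}
From now on, $a_i,b_j,\gamma_{ij},g_{ij}$ denote the limits over $\ell$. Real sequences, identified when they agree for almost all $\ell$, form a field. Let $\F'$ be its subfield generated by the sequences $(\gamma_{ij}^{(\ell)})_\ell$.

A space $L$ of forms over $\F'$ gives real spaces $L^{(\ell)}$. Ranks are determined by the vanishing of minors, so dimensions, sums and intersections are preserved for almost all $\ell$. Hence
\[
\psi(L)=\lim_\ell\Big[\mathsf H^{(\ell)}(L^{(\ell)})-\tfrac12\dim L\cdot\log\rho^{(\ell)}\Big]
\]
satisfies (S1)--(S3). By \eqref{Lower} and \eqref{Hx}, its values lie in $(-\infty,+\infty]$. By \eqref{Hx} and \eqref{HS},
\begin{equation}
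\label{Limit}
\psi(x_i)=\log\frac{q_i}{|a_i|},\qquad
\psi(S_j)\leq\log|b_j|+\frac12\log\sum_{i\neq j}\gamma_{ij}^2q_i^2 .
\end{equation}
So $\psi$ is finite everywhere, by Lemma \ref{Finite}.

Since $p_1^{(\ell)}\to\infty$, \eqref{Hexp} now shows that every $\alpha\in\F'$ has a finite limit. The limit map is thus a ring homomorphism from the field $\F'$ to $\R$, and is therefore injective. It identifies $\F'$ with $\F=\Q(\gamma_{ij})$. By \eqref{Hexp} again, $\psi$ is an expanding system over $\F$.

By Theorem \ref{EntThm}, $\F$ is a number field. By injectivity, $\gamma_{ij}^{(\ell)}$ is a root of the minimal polynomial of $\gamma_{ij}$ for almost all $\ell$. This polynomial has finitely many roots, so $\gamma_{ij}^{(\ell)}=\gamma_{ij}$ for almost all $\ell$. For fixed cycle ratios, \eqref{Delta} is continuous in the $|g_{ij}|$. Hence the limiting gains have a finite deficit $\Delta\geq\varepsilon$.

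\subsection{Duality}
Combine Theorem \ref{EntThm} with \eqref{Limit}. For every admissible $(u,w)$ and every $q$,
\[
\Phi_{v_0}(u,w)+\sum_{v\in\V}n_v\Phi_v(u,w)\leq\sum_jw_j\log\big(|b_j|\,\nu_{j,v_0}(q)\big)-\sum_iu_i\log\frac{q_i}{|a_i|} .
\]
By \eqref{Phi}, taking the infimum over $q$ cancels the physical place. This leaves
\begin{equation}
\label{Psi}
\Psi(u,w)\triangleq\sum_{v\in\V}n_v\Phi_v(u,w)-\sum_iu_i\log|a_i|-\sum_jw_j\log|b_j|\leq0 .
\end{equation}

On the other hand, replace the maximum in \eqref{Delta} by a maximum over probability vectors $\pi$ on the cross links. The resulting expression is linear in $\pi$ and convex in the $\log q_{i,v}$, so the minimax theorem applies. Using \eqref{Factor}, \eqref{Product} and \eqref{Phi}, we get
\[
\Delta=\sup_\pi\Psi(u,w),
\]
where $(u,w)$ are the margins of $\pi$.

The function $\pi\mapsto\Psi(u,w)$ is finite and concave on the simplex. Since $\Delta>0$, it is positive at an interior point, and hence on an open set. This set contains a rational point that avoids the finitely many hyperplanes excluded by admissibility. As $\Psi$ is homogeneous of degree one, clearing denominators gives an admissible pair with $\Psi(u,w)>0$. This contradicts \eqref{Psi} and completes the proof.

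\end{document}
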